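\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{oracle}{Oracle S-1.2}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\Gh}{\mathcal{G}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Filter}{\mathrm{Filter}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Stochastic Complexity under Relative Gradient Bias\\ in Smooth Continuous Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth, possibly nonconvex function through a stochastic first-order oracle whose bias may be a fraction $\kappa_g<1$ of the gradient norm. For this oracle, Berahas, Cao and Scheinberg bound the expected number of calls needed to reach an $\epsilon$-stationary point by $O(\epsilon^{-4})$. We show that if the Hessian is Lipschitz continuous, then $O(\epsilon^{-7/2}\log(1/\epsilon))$ calls suffice. This holds for every fixed $\kappa_g<1$, in every dimension, and with no loss in attainable accuracy. The exponent $7/2$ matches the known lower bound for unbiased oracles. Under the linear Kurdyka--{\L}ojasiewicz condition the exponent falls from $3$ to $5/2$. Under the Polyak--{\L}ojasiewicz condition the condition number disappears from the leading term.

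Our main tool is a long step, built from calibrated forecasts of the oracle's answers, that obeys a descent inequality free of the Lipschitz constant of the gradient. We also analyze a simpler method for moderate dimension $n$. Up to a logarithm it needs $O((n+\sqrt n\,\epsilon^{-3/2})(1+\sigma_c^2\epsilon^{-2}))$ calls, where $\sigma_c^2$ is the absolute variance, and so it improves the deterministic bound $O(\epsilon^{-2})$ as well.
\end{abstract}

\section{Introduction}

The classical analysis of stochastic gradient methods assumes that gradient estimates are correct on average. Under this premise, the cost of finding a point with $\|\nabla\phi(x)\|\le\epsilon$ for the problem
\[
\min_{x\in\R^n}\phi(x)
\]
is well understood. It is of order $\epsilon^{-4}$ when the gradient is Lipschitz continuous \cite{GL,LB1}, and of order $\epsilon^{-7/2}$ when the Hessian is Lipschitz continuous too \cite{FLZ,CM,LB2}.

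Many estimates used in practice violate the premise. Quantization, greedy coordinate selection and robust aggregation all produce a systematic error that can be a fixed fraction of the gradient. Berahas, Cao and Scheinberg \cite{BCS} collect such constructions in one oracle model. Their central complexity result \cite[Theorem 4.18]{BCS} bounds the expected stopping time of fixed-step stochastic gradient descent (SGD) for every relative bias $\kappa_g<1$. The bound is of order $\epsilon^{-4}$. To our knowledge, no published bound for this model has a smaller exponent, however smooth $\phi$ is.

\paragraph{What is the question?}
We ask whether the rate $\epsilon^{-7/2}$ survives a fixed relative bias and, if so, how large the bias may be. We show that it survives on the whole range $\kappa_g<1$. At $\kappa_g=1$ the oracle may always return zero, so the range cannot be extended.

\paragraph{Why is relative bias an obstacle?}
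A method such as that of \cite{CM} queries points at distance about $\sqrt\epsilon$ from the current iterate and relies on cancellation among the answers. The gradients at these points can be of order $\sqrt\epsilon$. The bias is then of order $\kappa_g\sqrt\epsilon$, far above the target $\epsilon$, and it need not cancel.

We use distant queries only to obtain crude Hessian-vector products. These are cheap, because large gradients need small minibatches. From them we compute long displacements that keep the gradient small, and we spend large minibatches only there. The products and the gradients may each be wrong by an angle close to $90^\circ$, so a Newton-type correction can point the wrong way. Averaging corrections made on many time scales removes this difficulty.

\paragraph{Scope limitation}
Theorem 4.18 of \cite{BCS} does not use a Lipschitz Hessian. A dimension-free improvement needs some such addition, since otherwise $\epsilon^{-4}$ is optimal even without bias \cite{LB1}. Our results concern new algorithms, which are given bounds on the problem parameters. In the main theorem one logarithm separates the upper and lower bounds, and our proof gives a constant that is doubly exponential in a power of $1/(1-\kappa_g)$. That theorem therefore settles an exponent and is not a practical recipe. The second method has polynomial constants.

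\paragraph{Organization and key results}
Section~\ref{sec:ass} lists the assumptions and Section~\ref{sec:oracle} describes the oracle. Section~\ref{sec:DI} states a descent inequality in abstract form and derives its consequences. Section~\ref{sec:main} constructs a method that satisfies it and proves the main result, Theorem~\ref{thm:main}. The table shows the leading terms as $\epsilon\to0$, for $\sigma_c>0$ and fixed $\kappa_g$, in the notation of the next two sections.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Setting & \cite[Theorem 4.18]{BCS} & Theorem~\ref{thm:main}\\
\midrule
General smooth & $\sigma_c^2L_1\Delta\,\epsilon^{-4}$ & $\sigma_c^2\sqrt{L_2}\,\Delta\,\epsilon^{-7/2}\log\frac1\epsilon$\\
Linear KL & $\sigma_c^2L_1D^4\,\epsilon^{-3}$ & $\sigma_c^2\sqrt{L_2}\,D^{7/2}\epsilon^{-5/2}\log\frac1\epsilon$\\
PL & $\sigma_c^2L_1\mu^{-2}\epsilon^{-1}\log\frac1\epsilon$ & $\sigma_c^2\mu^{-1}\epsilon^{-1}\log\frac1\epsilon$\\
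\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:dim} treats moderate dimension, and Section~\ref{sec:conn} relates both results to earlier work.

\section{Assumptions}\label{sec:ass}

The first three assumptions are in force everywhere. The last two are used only where they are named.

\begin{assumption}[\textbf{Lower boundedness}]\label{a:low}
The value $\phi^*=\inf_x\phi(x)$ is finite.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz gradient}]\label{a:L1}
The map $\nabla\phi$ is $L_1$-Lipschitz on $\R^n$, with $L_1>0$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Hessian}]\label{a:L2}
The map $\nabla^2\phi$ is $L_2$-Lipschitz on $\R^n$ in the spectral norm, with $L_2>0$.
\end{assumption}

Given a starting point $x_0$, we let $\Delta>0$ be a known number with
\begin{equation}\label{eq:Delta}
\Delta\ge\phi(x_0)-\phi^*+\|\nabla\phi(x_0)\|^{3/2}/\sqrt{L_2}.
\end{equation}
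Since $\|\nabla\phi(x_0)\|^2\le2L_1(\phi(x_0)-\phi^*)$, any bound on the initial gap provides such a number.

\begin{assumption}[\textbf{Linear Kurdyka--{\L}ojasiewicz (KL) condition}]\label{a:KL}
For some $D>0$ and all $x$, $\min\{\phi(x)-\phi^*,\Delta\}\le D\|\nabla\phi(x)\|$.
\end{assumption}

\begin{assumption}[\textbf{Polyak--{\L}ojasiewicz (PL) condition}]\label{a:PL}
For some $\mu>0$ and all $x$, $2\mu\min\{\phi(x)-\phi^*,\Delta\}\le\|\nabla\phi(x)\|^2$.
\end{assumption}

The truncation at $\Delta$ makes these weaker than the usual global conditions. For example, Assumption~\ref{a:KL} holds if $\phi$ is convex and the level set $\{\phi\le\phi^*+\Delta\}$ lies within distance $D$ of a minimizer. Indeed, the slope of $\phi$ is nondecreasing along each ray from that minimizer.

\paragraph{Notation and conventions}
We write $\avg_j$ for the arithmetic mean over an index $j$. We use without comment that the gradient and the value of the second-order Taylor model at $x$ have errors at most $L_2\|y\|^2/2$ and $L_2\|y\|^3/6$ at $x+y$. Constants denoted by $C$ may change from line to line. They never depend on $n$, $\phi$, the variances or the target accuracy.

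\section{Stochastic First-Order Oracles with Relative Bias}\label{sec:oracle}

We first recall the oracle of \cite{BCS}, under the name it has there. We then derive the two kinds of estimates used by our main algorithm.

\begin{oracle}
A call at $x$ returns a random vector $g(x,\xi)$, generated with fresh randomness, such that
\begin{align*}
\|\E[g(x,\xi)]-\nabla\phi(x)\|^2&\le\epsilon_g^2+\kappa_g^2\|\nabla\phi(x)\|^2,\\
\E\|g(x,\xi)-\E[g(x,\xi)]\|^2&\le\sigma_c^2+\sigma_v^2\|\nabla\phi(x)\|^2 .
\end{align*}
\end{oracle}

The other first-order oracles of \cite{BCS} (D-1, S-1.1 and S-1.3) are special cases once $\epsilon_g^2$ is added to $\sigma_c^2$ and $\kappa_g^2$ to $\sigma_v^2$. Our results therefore cover them too.

Throughout, $\kappa_g<1$ and $\tau\in(0,1)$. We fix a gradient threshold $\eb>0$ with
\begin{equation}\label{eq:floor}
\eb\ge\frac{\epsilon_g}{\tau\sqrt{1-\kappa_g^2}} .
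\end{equation}
The accuracy floor in \cite[Theorem 4.18]{BCS} is $\sqrt2$ times this one. The \emph{stopping time} $T$ is the number of oracle calls made before the first call at a point with $\|\nabla\phi\|\le\eb$. For SGD this is the stopping time studied in \cite{BCS}. We set
\[
\gamma=\tfrac12\Big(1-\sqrt{\tau^2+(1-\tau^2)\kappa_g^2}\Big),\qquad
\chi=\frac{L_1}{\sqrt{L_2\eb}},\qquad
\ell=\log\Big(2+\chi+\frac{\sqrt{L_2}\,\Delta}{\eb^{3/2}}\Big).
\]
Then $0<\gamma<1/2$. As observed in \cite{BCS}, the absolute bias can be merged into the relative one:
\begin{equation}\label{eq:bias}
\|\E[g(x,\xi)]-\nabla\phi(x)\|\le(1-2\gamma)\|\nabla\phi(x)\|\qquad\text{whenever }\|\nabla\phi(x)\|>\eb .
\end{equation}

\subsection{Gradient Estimates and Their Properties}

We call $g$ an \emph{$s$-approximation} of $u$ if $\|g-u\|\le(1-\gamma)\|u\|+s$. In that case $g$ is also an $(s+2\|u-u'\|)$-approximation of any $u'$. Moreover, with $\theta=\gamma/18$,
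\begin{gather}
\gamma\|u\|-s\le\|g\|\le2\|u\|+s,\label{eq:norm}\\
g^Tu\ge\theta\big(\|g\|^2+\|u\|^2\big)-s^2/\gamma.\label{eq:angle}
\end{gather}
The first line is the triangle inequality. For the second, combine $g^Tu\ge\gamma\|u\|^2-s\|u\|\ge\frac\gamma2\|u\|^2-\frac{s^2}{2\gamma}$ with $\|g\|^2+\|u\|^2\le9\|u\|^2+2s^2$.

The next lemma is the standard median-of-means construction; see \cite{HS}.

\begin{lemma}\label{lem:est}
Let $\pi\in(0,1/2]$. There is a procedure $\Est(y,s)$ that makes at most
\[
C(1+\sigma_v^2+\sigma_c^2/s^2)\log(1/\pi)
\]
calls, all at $y$. If $\|\nabla\phi(y)\|>\eb$, it returns an $s$-approximation of $\nabla\phi(y)$ with probability at least $1-\pi$. Here $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Form $\lceil8\log(1/\pi)\rceil$ independent means, each of $\lceil1+36(\sigma_c^2/s^2+\sigma_v^2/\gamma^2)\rceil$ outputs. Return the mean that is the center of the smallest ball containing more than half of the means.

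Let $r=s+\gamma\|\nabla\phi(y)\|$. By Chebyshev's inequality each mean is within $r/3$ of $\E[g(y,\xi)]$ with probability at least $3/4$. By Hoeffding's inequality more than half of them are, with probability at least $1-\pi$. In that event the selected ball has radius at most $2r/3$ and contains one of these means. Its center is thus within $r$ of $\E[g(y,\xi)]$, and \eqref{eq:bias} finishes the proof.
\end{proof}

We call an output of $\Est(y,s)$ an \emph{estimate with tolerance $s$}. It is \emph{accurate} if it is an $s$-approximation of $\nabla\phi(y)$.

\subsection{Hessian-Vector Products via Distant Queries}\label{sec:hvp}

Fix $x$, let $A=\nabla^2\phi(x)$, and let $\nu>0$ satisfy $\nu\ge4\sqrt{L_2\|\nabla\phi(x)\|}$. Put $\rho=\nu/(4L_2)$ and $s=L_2\rho^2=\nu^2/(16L_2)$, and define
\[
h_\nu(z)=\frac{\|z\|}{\rho}\,\Est\Big(x+\frac{\rho z}{\|z\|},\,s\Big),\qquad h_\nu(0)=0.
\]
Since $\|\nabla\phi(x)\|\le s$, the gradient at the query point is within $3s/2$ of $\rho Az/\|z\|$. An accurate estimate is thus a $4s$-approximation of this vector, and
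\begin{equation}\label{eq:hvp}
h_\nu(z)\text{ is a }\nu\|z\|\text{-approximation of }Az.
\end{equation}
The part of the cost that involves $\sigma_c$ is proportional to $\nu^{-4}$. This rapid decay will pay for a recursion over step sizes.

\section{A Descent Inequality and Complexity Analysis}\label{sec:DI}

Our method may increase $\phi$ slightly in order to reduce a large gradient. We therefore measure progress by
\[
\Psi(x)=\phi(x)-\phi^*+\beta\|\nabla\phi(x)\|^{3/2}/\sqrt{L_2},
\]
and consider iterates that satisfy, for constants $0<\beta'\le\beta\le1$,
\begin{equation}\label{eq:DI}\tag{DI}
\Psi(x_{i+1})\le\Psi(x_i)-\beta'\|\nabla\phi(x_i)\|^{3/2}/\sqrt{L_2}.
\end{equation}
The sampling cost of iteration $i$ will be proportional to $\|\nabla\phi(x_i)\|^{-2}$. We bound the sum of these numbers along with the number of iterations.

\begin{theorem}\label{thm:count}
Suppose \eqref{eq:DI} holds for $i<k$, and $\|\nabla\phi(x_i)\|>\eb$ for $i\le k$. Then $k+1\le CM$ and $\sum_{i\le k}\|\nabla\phi(x_i)\|^{-2}\le CV$, where $C$ depends only on $\beta'$ and we may take:
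\begin{enumerate}
\item in general, $M=\sqrt{L_2}\,\Delta\,\eb^{-3/2}$ and $V=\sqrt{L_2}\,\Delta\,\eb^{-7/2}$;
\item under Assumption~\ref{a:KL}, $M=\ell+\sqrt{L_2}\,D\,\eb^{-1/2}$ and $V=\eb^{-2}+\sqrt{L_2}\,D\,\eb^{-5/2}$;
\item under Assumption~\ref{a:PL}, $M=\ell+\sqrt{L_2}\,\Delta^{1/4}\mu^{-3/4}$ and $V=\eb^{-2}+\sqrt{L_2}\,\mu^{-1}\eb^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sum \eqref{eq:DI} and use $\Psi(x_k)\ge\beta'\|\nabla\phi(x_k)\|^{3/2}/\sqrt{L_2}$. For every $i_0\le k$ this gives
\begin{equation}\label{eq:tail}
\beta'\sum_{i=i_0}^k\|\nabla\phi(x_i)\|^{3/2}\le\sqrt{L_2}\,\Psi(x_{i_0})\le\sqrt{L_2}\,\Delta .
\end{equation}
The first case follows with $i_0=0$.

For $s\in\{\eb,2\eb,4\eb,\dots\}$, let $k_s$ count the iterates with gradient norm in $(s,2s]$. By \eqref{eq:tail}, at most $C\ell$ of the $k_s$ are nonzero. Taking $i_0$ to be the first iterate counted by $k_s$, we obtain
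\[
k_s\le C\big(1+\sqrt{L_2}\,s^{-3/2}(\phi(x_{i_0})-\phi^*)\big).
\]
The gap on the right is at most $\Delta$. Hence it is at most $2Ds$ in the second case and at most $\min\{2s^2/\mu,\Delta\}$ in the third. Summing $k_s$ and $k_s/s^2$ over $s$ gives geometric series with the stated bounds. In the third case the sum of the $k_s$ is split at $s=\sqrt{\mu\Delta}$.
\end{proof}

\section{Analysis of a Long-Step Method Based on Oracle S-1.2}\label{sec:main}

To obtain \eqref{eq:DI} we need a step size of order $(L_2\|\nabla\phi(x)\|)^{-1/2}$, which is far above $1/L_1$. Section~\ref{sec:step} shows that a step of size $\alpha$ is possible if we can apply a crude version of $(A+I/\alpha)^{-1}$, which we call a filter. Sections~\ref{sec:run} and~\ref{sec:filter} build the filter from steps of a smaller size. Section~\ref{sec:outer} assembles the method.

Fix $a\in(0,1]$ and define
\[
c=\frac\theta{12},\qquad\delta=\frac1{\lceil4/\theta^2\rceil},\qquad K=\Big\lceil\frac{32}{c\delta^2}\Big\rceil,\qquad H=\Big\lceil\frac{24K^4}{c^2}\Big\rceil,\qquad m=H^H,\qquad\eta=\frac{\delta\gamma^2}{504K^2}.
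\]
Note that $\delta\le\theta^2/4\le\theta/144$. Four more constants $J,q,\nu_0,\Lambda$ will be chosen in this order. All of them depend only on $\gamma$ and $a$.

In Sections~\ref{sec:step}--\ref{sec:filter} the point $x$ is fixed, $A=\nabla^2\phi(x)$, and all estimates are assumed accurate. The arguments there are deterministic, and $A$ may be indefinite.

\subsection{A Long Step from Calibrated Forecasts}\label{sec:step}

\begin{definition}
A vector $z$ is an \emph{$\alpha$-filtered version} of $v$ if
\begin{equation}\label{eq:F}
v^TAz\ge c\big(\|Az\|^2+\|v-z/\alpha\|^2\big)-\|v\|^2/K^2 .
\end{equation}
\end{definition}

For $A\succeq0$, the vector $(A+I/\alpha)^{-1}v$ is an example. If $w^2$ denotes the expression in parentheses, then \eqref{eq:F} gives $cw^2\le\|v\|w+\|v\|^2$, so $w\le2\|v\|/c$. Thus
\begin{equation}\label{eq:Fb}
\|Az\|\le2\|v\|/c,\qquad\|z\|\le3\alpha\|v\|/c.
\end{equation}

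The next procedure announces displacements $y_1,\dots,y_m$ and receives an arbitrary vector $G_j$ after each. It forecasts these vectors on $H$ time scales. The arrangement of the forecasts comes from the tree algorithms for swap regret and calibration \cite{DDFG,PR,Peng,FGMS}.

\begin{algo}[Long step of size $\alpha$]\label{alg:step}
For $k=0,\dots,H$, split $\{1,\dots,m\}$ into $H^k$ consecutive blocks of equal length, called the blocks of level $k$. A block of level $k-1$ is the parent of $H$ blocks of level $k$. For $j=1,\dots,m$:
\begin{enumerate}
\item For each block of level $k\ge1$ that begins at $j$, let $p$ be the mean of the vectors received in the preceding block with the same parent, or $p=0$ if there is none. Compute an $\alpha$-filtered version $z$ of $p$. Set $p_{i,k}=p$ and $z_{i,k}=z$ for all $i$ in the new block.
\item Announce $y_j=K\avg_{1\le k\le H}z_{j,k}$ and receive $G_j$.
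\end{enumerate}
Return $d=\avg_{j,k}z_{j,k}=K^{-1}\avg_jy_j$.
\end{algo}

The procedure computes at most $2m$ filtered vectors. The following lemma plays the role of the usual quadratic upper bound, but it contains no term in $L_1$.

\begin{lemma}\label{lem:step}
For any $b\in\R^n$, put $u_j=b+Ay_j$ and $e=\|b\|^2+\avg_j(\|G_j\|^2+\|u_j\|^2)$. Then
\begin{align}
b^Td+\tfrac12d^TAd&\le\alpha\big(\avg_jG_j^Tu_j+\delta e\big),\label{eq:S1}\\
\|d/\alpha-\avg_jG_j\|&\le\delta\sqrt e/2,\label{eq:S2}\\
K\|b+Ad\|^2&\le(K-1)\|b\|^2+\avg_j\|u_j\|^2.\label{eq:S3}
\end{align}
Moreover, $\|d\|\le2\alpha\sqrt e$ and $\avg_j\|y_j\|^2\le(3K\alpha/c)^2e$.
\end{lemma}

\begin{proof}
Let $\Gamma^2=\avg_j\|G_j\|^2$, and let $\bar G_{j,k}$ be the mean of the received vectors over the block of level $k$ containing $j$. The numbers $\Gamma_k^2=\avg_j\|\bar G_{j,k}\|^2$ are nondecreasing in $k$, and $\Gamma_H=\Gamma$. Each block mean is used as a forecast at most once, so $\avg_{j,k}\|p_{j,k}\|^2\le\Gamma^2$. With \eqref{eq:Fb}, this gives the bound on $\avg_j\|y_j\|^2$.

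Consider a parent block with mean $P$ whose children have means $P_1,\dots,P_H$. Then
\[
\|P_1\|^2+\sum_{i=2}^H\|P_i-P_{i-1}\|^2\le2\|P\|^2+4\sum_{i=1}^H\|P_i-P\|^2 .
\]
Consequently $\avg_j\|\bar G_{j,k}-p_{j,k}\|^2\le2\Gamma^2/H+4(\Gamma_k^2-\Gamma_{k-1}^2)$. Averaging over $k$ yields
\begin{equation}\label{eq:cal}
\avg_{j,k}\|\bar G_{j,k}-p_{j,k}\|^2\le\frac{6\Gamma^2}H\le\Big(\frac{c\,\Gamma}{2K^2}\Big)^2 .
\end{equation}

Let $X=\avg_jG_j^TAy_j$ and $w^2=\avg_{j,k}\|p_{j,k}-z_{j,k}/\alpha\|^2$. Since $z_{j,k}$ is constant on each block of level $k$, we have $X=K\avg_{j,k}\bar G_{j,k}^TAz_{j,k}$. By \eqref{eq:Fb} and \eqref{eq:cal}, replacing $\bar G_{j,k}$ by $p_{j,k}$ changes this average by at most $\Gamma^2/K^2$. Hence \eqref{eq:F} gives
\[
X\ge Kcw^2-2\Gamma^2/K .
\]
On the other hand, $X=\avg_jG_j^T(u_j-b)\le e$. Thus $w^2\le2e/(cK)\le\delta^2e/16$.

Because $\avg_jG_j=\avg_{j,k}\bar G_{j,k}$, the left side of \eqref{eq:S2} is at most $w+c\Gamma/(2K^2)\le\delta\sqrt e/2$. In particular $\|d\|\le2\alpha\sqrt e$.

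Next, $Ad=(\avg_ju_j-b)/K$. Convexity of the squared norm gives \eqref{eq:S3}, and also $\frac12d^TAd\le2\alpha e/K$. Finally,
\[
b^Td/\alpha\le b^T\avg_jG_j+\delta e/2=\avg_jG_j^Tu_j-X+\delta e/2\le\avg_jG_j^Tu_j+2e/K+\delta e/2 .
\]
Since $4/K\le\delta/2$, inequality \eqref{eq:S1} follows.
\end{proof}

\subsection{Sequences of Long Steps and a Curvature Test}\label{sec:run}

A \emph{run} of length $N$ and step size $\alpha$ starts from a vector $z_0$. For $i=0,\dots,N-1$ it chooses a forcing vector $f_i$ and executes Algorithm~\ref{alg:step}, answering each announcement $y_{ij}$ with
\[
G_{ij}=f_i-h_{ij},\qquad h_{ij}=h_{\nu_0/\alpha}(z_i+y_{ij}).
\]
It then sets $z_{i+1}=z_i+d_i$, where $d_i$ is the returned vector. We assume $4\alpha\sqrt{L_2\|\nabla\phi(x)\|}\le\nu_0$, so that \eqref{eq:hvp} applies.

We use Lemma~\ref{lem:step} with $b=b_i=Az_i$, and write $u_{ij}=A(z_i+y_{ij})$ and $e_i$ for the corresponding quantities. Let $Q(z)=z^TAz/(2\alpha)$ and
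\begin{gather*}
\widehat S_r=\sum_{i<r}\avg_j\|h_{ij}\|^2,\qquad S_r=\widehat S_r+\sum_{i<r}\avg_j\|u_{ij}\|^2,\\
F_r=\sum_{i<r}\|f_i\|^2,\qquad W_r=\sum_{i<r}e_i .
\end{gather*}
The algorithm can compute $\widehat S_r$, whereas $S_r$ and $W_r$ appear only in the analysis. Lemma~\ref{lem:step} immediately gives
\begin{equation}\label{eq:R0}
Q(z_{i+1})\le Q(z_i)+e_i,\qquad\|z_r-z_0\|^2\le4\alpha^2rW_r,\qquad K\|b_r\|^2\le K\|b_0\|^2+S_r .
\end{equation}

\begin{lemma}\label{lem:run}
Let $Z_r=\frac\eta4\big(\|z_0\|^2/(N\alpha^2)+W_r\big)$. If $\nu_0$ is small enough in terms of $\gamma$ and $N$, then for all $r\le N$,
\begin{align}
W_r&\le K\|b_0\|^2+2F_r+2S_r,\label{eq:R1}\\
Q(z_r)&\le Q(z_0)+\sum_{i<r}f_i^TA(z_i+Kd_i)-\theta S_r+\delta W_r+Z_r,\label{eq:R2}\\
S_r&\le3\widehat S_r/\gamma^2+2Z_r.\label{eq:R3}
\end{align}
\end{lemma}

\begin{proof}
Summing \eqref{eq:S3} gives $\sum_{i<r}\|b_i\|^2\le K\|b_0\|^2+\sum_{i<r}\avg_j\|u_{ij}\|^2$. Together with $\|G_{ij}\|^2\le2\|f_i\|^2+2\|h_{ij}\|^2$, this proves \eqref{eq:R1}.

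By \eqref{eq:R0} and Lemma~\ref{lem:step}, the absolute errors in \eqref{eq:hvp} satisfy
\[
\frac{\nu_0^2}{\gamma^2\alpha^2}\sum_{i<r}\avg_j\|z_i+y_{ij}\|^2\le\frac{\nu_0^2}{\gamma^2}\Big(\frac{4N\|z_0\|^2}{\alpha^2}+16N^2W_r+\frac{18K^2}{c^2}W_r\Big)\le Z_r
\]
when $\nu_0$ is small. For \eqref{eq:R2}, sum \eqref{eq:S1}, note that $\avg_ju_{ij}=A(z_i+Kd_i)$, and apply \eqref{eq:angle} to each $h_{ij}^Tu_{ij}$. Inequality \eqref{eq:R3} follows from the lower bound in \eqref{eq:norm}.
\end{proof}

A filtered version of $v$ may fail to exist when $A$ has negative eigenvalues. In the spirit of \cite{CDHS}, we use a test that either finds negative curvature or shows that it is harmless for a given vector.

\begin{lemma}\label{lem:test}
There is an integer $J\ge3$, depending only on $\gamma$, with the following property. Let $N\ge1$ be an integer, let $B>0$, and suppose that
\begin{equation}\label{eq:pre}
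Q(z_0)\le B,\qquad K\|Az_0\|^2\le B,\qquad\|z_0\|^2\le N\alpha^2B .
\end{equation}
Perform a run of length $JN$ from $z_0$ with all $f_i=0$, and with $\nu_0$ as required by Lemma~\ref{lem:run}.
\begin{enumerate}
\item If $\widehat S_{JN}>8B/\theta$, then $w=z_{JN}/\|z_{JN}\|$ satisfies $w^TAw\le-\theta/(52JN\alpha)$ and $\|Aw\|\le2/(\theta\alpha)$.
\item Otherwise, $Q(z_0)\ge-\delta K\|Az_0\|^2-\eta B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:R1} we have $W_r\le K\|b_0\|^2+2S_r\le B+2S_r$, and so $Z_r\le\eta(B+S_r)/2$. Since $2\delta+\eta/2\le\theta/2$, inequality \eqref{eq:R2} becomes
\begin{equation}\label{eq:free}
Q(z_r)\le Q(z_0)+\delta K\|b_0\|^2+\eta B/2-\theta S_r/2 .
\end{equation}
Write $S=S_{JN}$, $W=W_{JN}$ and $z=z_{JN}$.

In the first case $S>8B/\theta$. Then $Q(z)\le2B-\theta S/2\le-\theta S/4$, that is, $z^TAz\le-\alpha\theta S/2$. By \eqref{eq:R0} and $W\le3S$, we have $\|z\|^2\le26JN\alpha^2S$ and $\|Az\|^2\le S$. The first bound on $w$ follows. The second follows from $\|Az\|/\|z\|\le\|Az\|^2/|z^TAz|$.

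In the second case \eqref{eq:R3} gives $S\le CB$, hence $W\le CB$, where $C$ depends only on $\gamma$. Hardy's inequality states that $\sum_{r\ge1}(r^{-1}\sum_{i<r}t_i)^2\le4\sum_{i\ge0}t_i^2$ for nonnegative $t_i$. We apply it with $t_i=\|d_i\|/\alpha\le2\sqrt{e_i}$ and obtain
\[
\sum_{N<r<JN}\frac{\|z_r\|^2}{\alpha^2r^2}\le2NB\sum_{r>N}\frac1{r^2}+32W\le CB .
\]
Also $\sum_{r<JN}\|Az_r\|^2\le W$. By the Cauchy--Schwarz inequality, $\sum_{N<r<JN}|Q(z_r)|/r\le CB$, with $C$ independent of $J$ and $N$. Since $\sum_{N<r<JN}1/r\ge\log(J/2)$, a large enough $J$ ensures that $Q(z_r)\ge-\eta B/2$ for some $r$. Now use \eqref{eq:free} with this $r$.
\end{proof}

\subsection{Recursive Construction of the Filter}\label{sec:filter}

Choose an integer $q$ such that $\delta q$ is an integer and
\begin{equation}\label{eq:q}
\delta q\ge K,\qquad q^a\ge2mK^2(1+JK^2/\delta).
\end{equation}
From now on $N=K^2q$. Fix $\nu_0$ so that Lemma~\ref{lem:run} holds for the lengths $N$ and $JN$, and let $C_0=104JN/\theta^2$. A \emph{certificate} is a pair $(w,\lambda)$ with $\lambda>0$ and
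\[
\|w\|=1,\qquad w^TAw\le-\lambda,\qquad\|Aw\|\le C_0\lambda .
\]
The filter below imitates the flow $\dot z=v-z/\bar\alpha-Az$, whose equilibrium solves $(A+I/\bar\alpha)z=v$.

\begin{algo}[$\Filter(\bar\alpha,v)$]\label{alg:filter}\leavevmode
\begin{enumerate}
\item If $v=0$ or $\bar\alpha L_1\le1/(2K^2)$, return $\bar\alpha v$. Otherwise put $\alpha=\bar\alpha/q$. All runs below have step size $\alpha$ and obtain their filtered vectors from $\Filter(\alpha,\cdot)$.
\item Perform a run of length $N$ from $z_0=0$ with $f_i=v-z_i/\bar\alpha$. Put $B=168(q\|v\|^2+\widehat S_N)/\gamma^2$.
\item For $r=\delta q,2\delta q,\dots,N$, apply the test of Lemma~\ref{lem:test} starting from $z_r$. If its first case occurs, report the pair $(w,\theta/(52JN\alpha))$.
\item Return $z=\frac1N\sum_{i<N}(z_i+Kd_i)$, formed from the run of step 2.
\end{enumerate}
A reported pair interrupts all pending computations and is passed to the outermost caller.
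\end{algo}

\begin{lemma}\label{lem:filter}
Suppose $4\bar\alpha\sqrt{L_2\|\nabla\phi(x)\|}\le\nu_0$. Then $\Filter(\bar\alpha,v)$ either returns an $\bar\alpha$-filtered version of $v$ or reports a certificate with $\lambda\ge1/(C_0\bar\alpha)$. It computes at most $C(\bar\alpha L_1)^{1+a}$ estimates, and their tolerances satisfy $\sum s^{-2}\le CL_2^2\bar\alpha^4$.
\end{lemma}

\begin{proof}
We use induction on the depth of the recursion. In step 1 the output $z=\bar\alpha v$ has $\|Az\|\le\|v\|/(2K^2)$, which implies \eqref{eq:F}. A certificate reported by an inner call has $\lambda\ge1/(C_0\alpha)\ge1/(C_0\bar\alpha)$. We may therefore assume that all inner calls return filtered vectors.

\emph{Size of the run.} We drop the subscript $N$ from the sums in step 2 and put $P=q\|v\|^2+S$. The forcing vectors satisfy
\[
f_0=v,\qquad f_{i+1}=\big(1-\tfrac1q\big)f_i+\tfrac1q(f_i-d_i/\alpha).
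\]
By \eqref{eq:S2}, $\|f_i-d_i/\alpha\|\le\|\avg_jh_{ij}\|+\delta\sqrt{e_i}$. Convexity of the squared norm and summation give
\[
F\le q\|v\|^2+\sum_{i<N}\|f_i-d_i/\alpha\|^2\le q\|v\|^2+2S+2\delta^2W .
\]
With \eqref{eq:R1} this yields $W\le6P+4\delta^2W$. Hence
\begin{equation}\label{eq:WF}
W\le7P,\qquad F\le(2+14\delta^2)P .
\end{equation}
Now \eqref{eq:R3} gives $S\le3\widehat S/\gamma^2+P/2$, so $P\le6(q\|v\|^2+\widehat S)/\gamma^2$. By the definitions of $B$ and $\eta$,
\begin{equation}\label{eq:B}
B\ge28P\ge4W,\qquad3K^2\eta B\le\delta P .
\end{equation}
By \eqref{eq:R0} and \eqref{eq:B}, each $z_r$ satisfies the conditions \eqref{eq:pre}. A pair reported in step 3 is therefore a certificate with $\lambda\ge1/(C_0\bar\alpha)$.

\emph{Consequences of the tests.} Suppose that no pair is reported. For a tested index $r$, let $I=\{r-\delta q,\dots,r-1\}$ and $W_I=\sum_{i\in I}e_i$. For each $i\in I$, inequality \eqref{eq:S3} gives
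\[
K\|b_r\|^2\le K\|b_i\|^2+\sum_{l\in I}\avg_j\|u_{lj}\|^2 .
\]
Averaging over $i\in I$ and using $|I|\ge K$, we get $K\|b_r\|^2\le W_I$. The test thus shows that $Q(z_r)\ge-\delta W_I-\eta B$. By \eqref{eq:R0}, it follows that $Q(z_i)\ge-2W_I-\eta B$ for all $i\in I$. The sets $I$ partition $\{0,\dots,N-1\}$, and so
\begin{equation}\label{eq:Qlow}
Q(z_N)\ge-\delta W-\eta B,\qquad\frac2q\sum_{i<N}Q(z_i)\ge-4\delta W-2K^2\eta B .
\end{equation}

\emph{The filter inequality.} By the definitions of $f_i$ and of the output $z$,
\[
\sum_{i<N}f_i^TA(z_i+Kd_i)=Nv^TAz-\frac2q\sum_{i<N}Q(z_i)-\frac Kq\sum_{i<N}\frac{b_i^Td_i}\alpha .
\]
The last term is at most $2\delta W$ in absolute value, and $Z_N\le\delta W$. Substituting into \eqref{eq:R2} and using \eqref{eq:WF}--\eqref{eq:Qlow}, we find
\[
\theta S\le Nv^TAz+9\delta W+3K^2\eta B\le Nv^TAz+64\delta P .
\]
Since $64\delta\le\theta/2$ and $S=P-q\|v\|^2$, we conclude that
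\[
v^TAz\ge\frac{\theta P}{2N}-\frac{\|v\|^2}{K^2}.
\]
On the other hand, $Az=\avg_{i,j}u_{ij}$ and $v-z/\bar\alpha=\avg_i\big(f_i-\frac Kq\frac{d_i}\alpha\big)$. Hence
\[
\|Az\|^2+\|v-z/\bar\alpha\|^2\le\frac{S+2F+8\delta^2W}N\le\frac{6P}N .
\]
The last two displays give \eqref{eq:F} with the same constants $c=\theta/12$ and $K$ that were assumed for the inner calls. This closes the induction.

\emph{Cost.} Apart from its inner calls, one call performs at most $N(1+JK^2/\delta)$ long steps. By \eqref{eq:q} these need at most $q^{1+a}$ Hessian-vector products and at most $q^{1+a}$ inner calls. At depth $k\ge1$ the step size is $\bar\alpha q^{-k}$, so there are at most $q^{(1+a)k}$ estimates, each with tolerance
\[
s=\frac{\nu_0^2q^{2k}}{16L_2\bar\alpha^2}.
\]
Depth $k$ occurs only if $q^k<2qK^2\bar\alpha L_1$, which bounds the number of estimates. Finally,
\[
\sum s^{-2}\le CL_2^2\bar\alpha^4\sum_{k\ge1}q^{(1+a-4)k}\le CL_2^2\bar\alpha^4 .\qedhere
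\]
\end{proof}

\subsection{Descent Inequality and Expected Complexity}\label{sec:outer}

We can now state the method. It uses one more large constant $\Lambda$.

\begin{algo}[Long-step gradient method]\label{alg:main}
For $k=0,1,2,\dots$:
\begin{enumerate}
\item Starting from $s=(\sqrt{L_2}\Delta)^{2/3}$ and halving $s$ each time, compute $g=\Est(x_k,s)$ until $\|g\|\ge2s$. Put $\Gh=3\|g\|/(2\gamma)$ and $\alpha=1/(\Lambda\sqrt{L_2\Gh})$.
\item Execute Algorithm~\ref{alg:step}, using $\Filter(\alpha,\cdot)$ at $x=x_k$ and the answers
\[
G_j=-\Est(x_k+y_j,\Gh/\Lambda^2).
\]
\item If a pair $(w,\lambda)$ is reported, set $x_{k+1}=x_k+\lambda w/L_2$. Otherwise set $x_{k+1}=x_k+d$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:outer}
Let $\Lambda$ be large enough in terms of $\gamma$ and $a$, and put $\beta=4K\delta/\Lambda$ and $\beta'=\delta\sqrt\theta/\Lambda$. Suppose that $\|\nabla\phi(x_k)\|>\eb$, that $\Psi(x_k)\le\Delta$, and that all estimates in iteration $k$ are accurate. Then \eqref{eq:DI} holds for $i=k$. The iteration computes at most $C(\ell+\chi^{1+a})$ estimates, and their tolerances satisfy $\sum s^{-2}\le C\|\nabla\phi(x_k)\|^{-2}$. These two cost bounds require accuracy only in step 1.
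\end{lemma}

\begin{proof}
Let $b=\nabla\phi(x_k)$. When step 1 ends, \eqref{eq:norm} gives $\gamma\|b\|\le\frac32\|g\|$ and $\|g\|\le4\|b\|$. Thus
\[
\|b\|\le\Gh\le\|b\|/\theta .
\]
For large $\Lambda$ we have $\beta'\le\beta\le1$ and $4\alpha\sqrt{L_2\|b\|}\le\nu_0$, so Lemma~\ref{lem:filter} applies.

\emph{Cost.} Step 1 ends at the latest when $s\le\gamma\|b\|/3$. Its initial tolerance is at least $\beta^{2/3}\|b\|$, because $\Psi(x_k)\le\Delta$. It therefore computes at most $C\ell$ estimates, with $\sum s^{-2}\le C\|b\|^{-2}$. Step 2 computes at most $m$ estimates directly and calls the filter at most $2m$ times. Since $\alpha L_1\le\chi$ and $L_2^2\alpha^4\le\|b\|^{-2}$, the cost bounds follow from Lemma~\ref{lem:filter}, whose count did not use accuracy.

\emph{Curvature step.} Suppose a certificate is reported. Then $\lambda^2/L_2\ge\Lambda^2\Gh/C_0^2\ge12\|b\|$ for large $\Lambda$. The Taylor bounds give
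\[
\phi(x_{k+1})-\phi(x_k)\le\Big(\frac1{12}-\frac12+\frac16\Big)\frac{\lambda^3}{L_2^2}=-\frac{\lambda^3}{4L_2^2},\qquad\|\nabla\phi(x_{k+1})\|\le\frac{2C_0\lambda^2}{L_2}.
\]
For large $\Lambda$ we have $\beta(2C_0)^{3/2}\le1/8$. Then $\Psi$ decreases by at least $\lambda^3/(8L_2^2)\ge\|b\|^{3/2}/\sqrt{L_2}$.

\emph{Long step.} Suppose no certificate is reported. Let $u_j=b+Ay_j$, $R_j=(8K/c)^j$ and $R=R_m$, and take $\Lambda\ge R$. We claim that $\|G_j\|\le R_j\Gh$ for all $j$. If this holds for the indices before $j$, then all forecasts $p_{j,k}$ have norm at most $R_{j-1}\Gh$. By \eqref{eq:Fb},
\[
\|Ay_j\|\le\frac{2K}cR_{j-1}\Gh,\qquad\|y_j\|\le R\alpha\Gh,\qquad L_2\|y_j\|^2\le\frac{R^2\Gh}{\Lambda^2}.
\]
Hence $-G_j$ is a $(2R^2\Gh/\Lambda^2)$-approximation of $u_j$. By \eqref{eq:norm}, $\|G_j\|\le4\Gh+\frac{4K}cR_{j-1}\Gh\le R_j\Gh$, which proves the claim. It also follows that $\|d\|\le R\alpha\Gh$ and $\|b+Ad\|\le R\Gh$.

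Put $S=\avg_j(\|G_j\|^2+\|u_j\|^2)$. Inequalities \eqref{eq:S1}, \eqref{eq:angle} and \eqref{eq:S3}, together with the Taylor bounds, give
\begin{align*}
\phi(x_{k+1})-\phi(x_k)&\le\alpha\big((\delta-\theta)S+\delta\|b\|^2+C_1\|b\|^2/\Lambda^2\big),\\
K\big(\|\nabla\phi(x_{k+1})\|^2-\|b\|^2\big)&\le S-\|b\|^2+C_1\|b\|^2/\Lambda^2,
\end{align*}
where $C_1$ depends only on $\gamma$. By concavity of $t\mapsto t^{3/4}$, the gradient term of $\Psi$ increases by at most
\[
\alpha\omega K\big(\|\nabla\phi(x_{k+1})\|^2-\|b\|^2\big),\qquad\text{where }\omega=3\delta\sqrt{\Gh/\|b\|}\in[3\delta,\,3\delta/\sqrt\theta].
\]
Since $\delta+\omega\le4\delta/\sqrt\theta\le\theta$, the total coefficient of $S$ is nonpositive. For large $\Lambda$ we obtain
\[
\Psi(x_{k+1})-\Psi(x_k)\le\alpha\big(-2\delta+2C_1/\Lambda^2\big)\|b\|^2\le-\alpha\delta\|b\|^2\le-\beta'\|b\|^{3/2}/\sqrt{L_2}.\qedhere
\]
\end{proof}

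Combining Lemma~\ref{lem:outer} with Theorem~\ref{thm:count} gives our main result. To guard against inaccurate estimates, the method is restarted from $x_0$ whenever it exhausts a budget specified in the proof.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:low}--\ref{a:L2} hold, and let Oracle S-1.2 have $\kappa_g<1$. Let $\tau\in(0,1)$, $a\in(0,1]$ and $\epsilon>0$. In each case below, if $\eb$ satisfies \eqref{eq:floor}, then Algorithm~\ref{alg:main} with restarts satisfies
\[
\E[T]\le C\ell\,\Big(\sigma_c^2V+(1+\sigma_v^2)(\ell+\chi^{1+a})M\Big),
\]
where $C$ depends only on $\kappa_g$, $\tau$ and $a$.
\begin{enumerate}
\item With $\eb=\epsilon$, the point reached at time $T$ has $\|\nabla\phi\|\le\epsilon$, and
\[
V=\frac{\sqrt{L_2}\,\Delta}{\epsilon^{7/2}},\qquad M=\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}} .
\]
\item If Assumption~\ref{a:KL} holds, $\epsilon<\Delta$ and $\eb=\epsilon/D$, that point has $\phi-\phi^*\le\epsilon$, and
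\[
V=\frac{D^2}{\epsilon^2}+\frac{\sqrt{L_2}\,D^{7/2}}{\epsilon^{5/2}},\qquad M=\ell+\frac{\sqrt{L_2}\,D^{3/2}}{\epsilon^{1/2}} .
\]
\item If Assumption~\ref{a:PL} holds, $\epsilon<\Delta$ and $\eb=\sqrt{2\mu\epsilon}$, that point has $\phi-\phi^*\le\epsilon$, and
\[
V=\frac1{\mu\epsilon}+\frac{\sqrt{L_2}}{\mu^{7/4}\epsilon^{3/4}},\qquad M=\ell+\frac{\sqrt{L_2}\,\Delta^{1/4}}{\mu^{3/4}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The claims about the point reached follow from the assumptions. Up to absolute factors, $M$ and $V$ are those of Theorem~\ref{thm:count}. We may assume $\|\nabla\phi(x_0)\|>\eb$, since otherwise $T=0$. Then $M\ge\log2$.

Consider one execution from $x_0$, up to its first call at a point with $\|\nabla\phi\|\le\eb$, and suppose that all earlier estimates are accurate. By induction, Lemma~\ref{lem:outer} gives \eqref{eq:DI} for each completed iteration. Its cost bounds also cover the iteration in progress. By Theorem~\ref{thm:count}, the number of earlier estimates is less than
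\[
\bar M=\big\lceil C(\ell+\chi^{1+a})M\big\rceil ,
\]
and their tolerances satisfy $\sum s^{-2}\le CV$.

Use $\pi=1/(2\bar M)$ in Lemma~\ref{lem:est}. In all three cases $M\le\ell+2\sqrt{L_2}\Delta\eb^{-3/2}$, so $\log(1/\pi)\le C\ell$. The earlier estimates therefore use fewer than
\[
\bar T=\big\lceil C\ell\big(\sigma_c^2V+(1+\sigma_v^2)\bar M\big)\big\rceil
\]
oracle calls. We restart after $\bar M$ estimates or $\bar T$ calls, whichever comes first.

By a union bound, with probability at least $1/2$ an execution contains no inaccurate estimate at a point with $\|\nabla\phi\|>\eb$. Such an execution reaches a point with $\|\nabla\phi\|\le\eb$ within its budget. The executions are independent, so $\E[T]\le2\bar T$.
\end{proof}

\paragraph{Discussion}
Up to logarithms, the first case reads
\[
\E[T]\le C\Big(\frac{\sigma_c^2\sqrt{L_2}\,\Delta}{\epsilon^{7/2}}+\frac{(1+\sigma_v^2)L_1\Delta}{\epsilon^2}\,\chi^a\Big)\qquad\text{for }\epsilon\le L_1^2/L_2 .
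\]
The relative bias and the relative variance thus have no effect on the leading exponent. Arjevani et al.\ \cite{LB2} prove that, under Assumptions~\ref{a:low}--\ref{a:L2} and in high dimension, zero-respecting methods need $\Omega(\epsilon^{-7/2})$ calls to an unbiased gradient oracle with bounded variance. Our method belongs to this class, since its displacements from $x_0$ are linear combinations of earlier oracle outputs. Within the class, the optimal exponent is therefore $7/2$ for every $\kappa_g\in[0,1)$.

The improvement lies in the terms with $\sigma_c$. The other terms are of lower order when $\sigma_c>0$, but they can exceed their counterparts in \cite{BCS}. Alternating oracle calls between our method and fixed-step SGD attains the smaller of the two bounds up to a constant factor.

\section{Analysis of a Forecast-Based Method in Moderate Dimension}\label{sec:dim}

If a dependence on $n$ is acceptable, the terms without $\sigma_c$ can be improved too, and all constants become polynomial in $1/\gamma$. The method takes ordinary gradient steps along forecasts of the oracle's answer and seldom consults the oracle. It combines online least squares \cite{AW,Vovk}, used in the manner of defensive forecasting \cite{VTS}, with online leverage-score sampling \cite{CMP}. The two radii below follow the idea of reusing one Hessian for $n$ steps \cite{DCJ}.

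In this section $\eb=\epsilon$, and $\Delta$ need only bound $\phi(x_0)-\phi^*$. Put
\[
\zeta=\frac\gamma{16},\qquad\rho=\sqrt{\frac{\zeta\epsilon}{nL_2}},\qquad\pi_0=\min\Big\{1,\frac{\epsilon^2}{2L_1\Delta}\Big\}.
\]
A \emph{query} at $x_t$ returns the mean $g_t$ of $\lceil1+(\sigma_v^2+\sigma_c^2/\epsilon^2)/\gamma\rceil$ oracle outputs. If $\|\nabla\phi(x_t)\|>\epsilon$, then \eqref{eq:bias} gives
\begin{equation}\label{eq:ms}
\E\big[\|g_t-\nabla\phi(x_t)\|^2\mid x_t\big]\le\big((1-2\gamma)^2+\gamma\big)\|\nabla\phi(x_t)\|^2\le(1-\gamma)\|\nabla\phi(x_t)\|^2 .
\end{equation}

The iterates are divided into epochs, and each epoch into at most $n$ blocks. The center $c_i$ of block $i$ is its first iterate. An iterate opens a new block if it is farther than $\rho$ from the current center. It opens a new epoch, and block 1 of that epoch, if it is $x_0$, if it is farther than $n\rho$ from $c_1$, or if it would open block $n+1$. The steps of a completed epoch thus have total length at least $n\rho$. We write $\mathbf e_i$ for the $i$th coordinate vector of $\R^n$.

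\begin{algo}[Gradient method with forecasts]\label{alg:dim}
At the start of each epoch, let $\Sigma$ be the identity of order $2n$ and let $Y=0\in\R^{n\times2n}$. For $t=0,1,2,\dots$, with $x_t$ in block $i$:
\begin{enumerate}
\item Put $\psi_t=\big(\mathbf e_i,\ \sqrt nL_1(x_t-c_i)/\epsilon\big)\in\R^{2n}$, update $\Sigma\gets\Sigma+\psi_t\psi_t^T$, and put $l_t=\psi_t^T\Sigma^{-1}\psi_t$.
\item If $l_t\ge\zeta$, make a query and set $p_t=g_t$ and $r_t=0$.
\item If $l_t<\zeta$, set $p_t=Y\Sigma^{-1}\psi_t/\zeta$. With probability $\pi_t=\max\{l_t/\zeta,\pi_0\}$, make a query and set $r_t=(g_t-p_t)/\pi_t$. Otherwise set $r_t=0$.
\item Update $Y\gets Y+r_t\psi_t^T$ and $x_{t+1}=x_t-p_t/L_1$.
\end{enumerate}
\end{algo}

Let $t^*$ be the first step with a query at a point where $\|\nabla\phi\|\le\epsilon$. For the analysis we draw $g_t$ at every step, independently of the decision to query. We also replace it by $\nabla\phi(x_t)$ when $\|\nabla\phi(x_t)\|\le\epsilon$. Neither change affects $T$.

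Fix a finite horizon $t_{\max}$ and let all sums run over $t\le\min\{t^*,t_{\max}\}$. Whether $t$ lies in this range is determined before step $t$. For a random sequence $(v_t)$ we write $\|v\|_*^2=\E\sum_t\|v_t\|^2$, and we put
\[
\nabla_t=\nabla\phi(x_t),\qquad s_t=\max\{\|\nabla_t\|,\epsilon\}.
\]
All the sequences below have finite norm, because $\pi_t\ge\pi_0$ and $\|\psi_t\|^2\le1+\chi^2$. The next lemma shows that, on average, the forecasts also have relative error below one.

\begin{lemma}\label{lem:forecast}
We have $\|p-\nabla\|_*\le(1-\gamma/8)\|s\|_*$.
\end{lemma}

\begin{proof}
Consider the part of one epoch that lies in the range of summation, and let $A=\nabla^2\phi(c_1)$. For $x_t$ in block $i$, put $u_t=\nabla\phi(c_i)+A(x_t-c_i)$. This vector is determined before step $t$, and
\[
\|u_t-\nabla_t\|\le L_2n\rho^2=\zeta\epsilon .
\]
We have $u_t=\Theta\psi_t$ for the matrix
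\[
\Theta=\Big[\nabla\phi(c_1),\dots,\nabla\phi(c_n),\ \frac{\epsilon A}{\sqrt nL_1}\Big],
\]
where the columns of blocks that do not occur are zero. With sums over this epoch, $\|\Theta\|_F^2\le2\sum s_t^2$. For the final matrix $\Sigma$ it follows that
\[
\tr(\Theta\Sigma\Theta^T)=\|\Theta\|_F^2+\sum\|u_t\|^2\le4\sum s_t^2 .
\]

The quantity $\Phi=\tr(Y\Sigma^{-1}Y^T)$ starts at zero. Updating $\Sigma$ does not increase it, and updating $Y$ adds $2\zeta r_t^Tp_t+l_t\|r_t\|^2$. By Young's inequality for the final matrices,
\[
2\sum r_t^Tu_t=2\tr(Y\Theta^T)\le\frac\Phi\zeta+\zeta\tr(\Theta\Sigma\Theta^T)\le\sum\Big(2r_t^Tp_t+\frac{l_t}\zeta\|r_t\|^2+4\zeta s_t^2\Big).
\]
Given the past and $g_t$, the mean of $r_t$ is $g_t-p_t$, and the mean of $l_t\|r_t\|^2/\zeta$ is at most $\|g_t-p_t\|^2$. We sum over the epochs, take expectations, and use the identity
\[
2(g-p)^T(u-p)-\|g-p\|^2=\|p-u\|^2-\|g-u\|^2 .
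\]
This gives $\|p-u\|_*^2\le\|g-u\|_*^2+\frac\gamma4\|s\|_*^2$.

By \eqref{eq:ms}, $\|g-u\|_*\le(1-\frac\gamma2+\frac\gamma{16})\|s\|_*$, and so $\|g-u\|_*^2\le(1-\frac{3\gamma}4)\|s\|_*^2$. Hence $\|p-u\|_*\le(1-\frac\gamma4)\|s\|_*$. Adding $\|u-\nabla\|_*\le\frac\gamma{16}\|s\|_*$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:dim}
Suppose Assumptions~\ref{a:low}--\ref{a:L2} hold, let Oracle S-1.2 have $\kappa_g<1$, and let $\eb=\epsilon$ satisfy \eqref{eq:floor}. Then, with an absolute constant $C$, Algorithm~\ref{alg:dim} satisfies
\[
\E[T]\le C\Big(1+\frac{\sigma_v^2}\gamma+\frac{\sigma_c^2}{\gamma\epsilon^2}\Big)\Big(\frac n\gamma+\frac{\sqrt{nL_2}\,\Delta}{\gamma^{5/2}\epsilon^{3/2}}\Big)\log\Big(2+\chi+\frac{L_1\Delta}{\gamma\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
Step 0 has $l_0=1/2$ and makes a query, so we may assume $\|\nabla_0\|>\epsilon$. Then $\pi_0=\epsilon^2/(2L_1\Delta)$. Each step with $\|\nabla_t\|\le\epsilon$ is step $t^*$ with conditional probability at least $\pi_0$. The expected number of such steps is thus at most $1/\pi_0$, and
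\[
\|s\|_*^2\le\|\nabla\|_*^2+2L_1\Delta .
\]
Assumption~\ref{a:L1} gives $\phi(x_{t+1})\le\phi(x_t)-(\|\nabla_t\|^2-\|p_t-\nabla_t\|^2)/(2L_1)$. Summing and applying Lemma~\ref{lem:forecast}, we obtain $\|s\|_*^2\le32L_1\Delta/\gamma$.

Since $s_t\ge\epsilon$, the expected number of steps is at most $\bar t=32L_1\Delta/(\gamma\epsilon^2)$. Their expected total length is at most
\[
\frac{\|p\|_*\|s\|_*}{L_1\epsilon}\le\frac{2\|s\|_*^2}{L_1\epsilon}\le\frac{64\Delta}{\gamma\epsilon}.
\]
The expected number of epochs is therefore at most $\bar E=1+64\Delta/(\gamma\epsilon n\rho)$.

Step $t$ multiplies $\det\Sigma$ by $1/(1-l_t)\ge e^{l_t}$. In an epoch of $t'$ steps it follows that
\[
\sum l_t\le\log\det\Sigma\le2n\log\big(1+t'(1+\chi^2)\big)\le2n\Big(\log\big(1+\bar t(1+\chi^2)\big)+t'/\bar t\Big).
\]
Hence the expected number of queries is at most
\[
\E\sum_t\Big(\frac{l_t}\zeta+\pi_0\Big)\le\frac{32n}\gamma\Big(\bar E\log\big(1+\bar t(1+\chi^2)\big)+1\Big)+\frac{16}\gamma .
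\]
Multiply by the number of calls per query, substitute $\rho$, and let $t_{\max}\to\infty$ by monotone convergence.
\end{proof}

Up to logarithms, this improves all three terms of the general smooth bound in \cite[Theorem 4.18]{BCS} when $n\ll1/\epsilon$ and the other parameters are fixed. For a deterministic oracle it replaces $\epsilon^{-2}$ by $n+\sqrt n\,\epsilon^{-3/2}$.

\section{Connections with Other Results}\label{sec:conn}

\paragraph{Biased oracles}
Ajalloeian and Stich \cite{AS} analyzed SGD under the same bias and variance structure, and Demidovich et al.\ \cite{DMSR} compare many related conditions. Their nonconvex bounds have the exponent $4$, as does the stopping-time bound of \cite{BCS}. Shyam and Bullins \cite{SB} give lower bounds and higher-order methods for derivative oracles with uniformly bounded bias. A relative bias has no uniform bound, and their higher-order methods need more than a gradient oracle.

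\paragraph{Unbiased oracles}
The exponent $7/2$ was obtained by Fang, Lin and Zhang \cite{FLZ} under further conditions on the noise, and by Cutkosky and Mehta \cite{CM} under bounded variance. The idea of magnifying a displacement to reduce the effect of noise, which we use in Section~\ref{sec:hvp}, is present in \cite{CM}. Under the linear KL condition, the exponent $5/2$ is due to Masiha et al.\ \cite{MSHKT} with stochastic Hessians, and to Fatkhullin et al.\ \cite{FBKH} without them. The contribution of Theorem~\ref{thm:main} is that these exponents are attainable at every relative bias below one.

\paragraph{Deterministic oracles}
With exact gradients, Doikov and Grapiglia \cite{DG} obtain the rate $\sqrt n\,\epsilon^{-3/2}$, and Adil et al.\ \cite{ABSZ} reduce the dimension factor to $n^{1/3}$ up to logarithms. Both approximate Hessians by differences of nearby gradients, which are not accurate under a fixed relative error. Theorem~\ref{thm:dim} recovers the first of these rates, up to a logarithm, for every $\kappa_g<1$. We do not know whether its factor $\sqrt n$ is optimal.

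Relative error is not harmless in every setting. Vasin and Gasnikov \cite{VG} show, for a class of first-order methods, that a fixed relative error rules out the classical accelerated rate on strongly convex quadratics. By contrast, the exponent of the leading stochastic term in Theorem~\ref{thm:main} does not depend on $\kappa_g$. We leave open whether its constant can be made polynomial in $1/(1-\kappa_g)$ without introducing the dimension.

\end{document}
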